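# How Many Lags Does a Large Cross-Section Need? Likelihood Approximation with Fewer Shocks than Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iao and Selvakumar (2024) approximate the likelihood of micro data by a first-order VAR, on the grounds that the error vanishes as the cross-section grows. We determine how far this idea extends. Consider a stable Gaussian factor model with $N$ pervasive factors, $r<N$ shocks and white measurement error. The per-period error of the best $p$-lag likelihood converges to an explicit limit, which is positive for almost all loadings. Its supremum over loadings depends on the aggregate dynamics only through $d=N-r$. The supremum is infinite for $p<d$, and lies between $d^2/(2p+1)$ and $1.39\,d^2/(p+1)$ for $p\ge d$. For transition parameters that change the span of the long-run responses, there are loadings under which all $p$-lag moment estimators are arbitrarily inefficient. Finally, if exact low rank is replaced by geometric decay of the impulse responses, the worst-case error at a fixed lag length diverges like the squared logarithm of the cross-section size, with a constant that we find exactly.

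## 1 Introduction

Repeated cross-sections contain information about the dynamics of heterogeneous-agent models, but their likelihood is costly to evaluate. Iao and Selvakumar (2024, henceforth IS), building on Sargent and Selvakumar (2023), propose a shortcut. They approximate the model by a dynamic factor model (DFM) with $N$ factors and replace its likelihood by that of a first-order vector autoregression. With many units, one cross-section reveals the state almost perfectly, so older data appear redundant. Their theorems say that the error vanishes as the number of units $M$ grows.

The assumptions in IS do not restrict the rank of the factor innovations, but the proof of their Lemma 1 needs full rank. There must be as many shocks as factors. This is restrictive, because a predetermined state such as capital adds a factor without adding a shock. IS themselves find about two factors in a Krusell–Smith model with one shock, and seven in a two-asset HANK model with three.

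This paper asks what any finite-lag likelihood can achieve when the number of shocks $r$ is below $N$. Write $d=N-r$. For a stable Gaussian DFM with pervasive factors and white measurement error (Assumption 1), we obtain three results.

1. The per-period error of the best $p$-lag likelihood has an explicit limit as $M\to\infty$. It is positive for almost all loadings, and for all loadings if $N>(p+1)r$.
2. The supremum of this limit over loadings is the same for every aggregate law of motion with a given $d$. It is infinite for $p<d$ and of order $d^2/p$ for $p\ge d$.
3. The loss carries over to estimation. For a transition parameter that changes the span of the long-run responses, and any fixed $p$, there are loadings for which $p$-lag moments capture an arbitrarily small share of the Fisher information.

The second is our main result. Fast-decaying aggregate dynamics give no protection, and a guaranteed per-period error below a small $\kappa$ takes of order $d^2/\kappa$ lags even with an infinite cross-section.

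We then drop exact low rank and assume only that impulse responses decay geometrically. At a fixed lag length, the worst-case error now grows like $\log^2M$.

**Existing results.** Factor models with fewer shocks than factors are well studied. Deistler et al. (2010) and Forni et al. (2015) show that the noise-free common component generically has a finite autoregression. We show that its likelihood approximation does not survive even vanishing measurement error. Small-noise limits of the Kalman filter are a classical subject (Kwakernaak and Sivan 1972), and Barigozzi, Fresoli and Ruiz (2026) compare filtered and static factor estimates in large cross-sections.

The closest bounds on truncation come from sequence prediction. Sharan et al. (2018) obtain a $1/p$ bound for finite-state hidden Markov models. Park and Tu (2026) extend it to continuous states and obtain geometric decay for linear Gaussian systems. Their constants and decay rates depend on the system. Our bound on the large-$M$ limit depends only on $d$ and $p$, and a lower bound matches it within a factor of 2.8 for every law of motion.

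The proof borrows from work on scalar exponential sums. The upper bound adapts a product construction used by Halász, Kós and Denisov, as described in Erdélyi (2017), where polynomials also supply the lower bound. We extend the argument to determinants of vector systems and link it to factor loadings through pole placement.

**Application.** We evaluate the bounds at the dimensions that IS report and solve a two-factor example in closed form.

Section 2 states the results on the likelihood, and Section 3 illustrates them. Section 4 treats estimation and approximate low rank. Section 5 concludes. All proofs are in Appendix A.

## 2 Approximation framework

The observables $y_t\in\mathbb R^M$ follow the stationary DFM

$$x_{t+1}=Ax_t+Cw_{t+1},\qquad y_t=Gx_t+v_t. \tag{1}$$

Here $x_t\in\mathbb R^N$, while $w_t\sim\mathcal N(0,I_r)$ and $v_t\sim\mathcal N(0,R)$ are independent white noises. The matrices $A$ and $C$ do not depend on $M$.

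**Assumption 1.**

1. $A$ is invertible and has spectral radius below one.
2. $C\in\mathbb R^{N\times r}$ has rank $r<N$, and $(A,C)$ is controllable.
3. $R=\sigma_v^2I_M$ with $\sigma_v>0$.
4. $G^\top G/(\sigma_v^2M)\to S$, where $S$ is positive definite.

Only the second condition departs from the case that the proofs in IS cover. Controllability means that $\operatorname{Var}(x_t)$ is nonsingular, so no factor is redundant. The fourth condition makes every factor pervasive. The matrix $S$ summarizes the loadings. Every positive definite $S$ arises from bounded loadings, by letting the rows of $G$ cycle through those of $\sigma_v\sqrt N S^{1/2}$.

**Definition 1.** A **$p$-lag likelihood** is a probability density of the form

$$q(y_1,\dots,y_T)=q_0(y_1,\dots,y_p)\prod_{t=p+1}^Tq_t(y_t\mid y_{t-1},\dots,y_{t-p}).$$

Let $\ell$ be the exact log-likelihood. The smallest achievable error is $\mathcal E_{p,T}(M)=\min_q\mathbb E[\ell-\log q]$.

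The densities may be non-Gaussian, vary over time and use the true parameters. A lower bound on $\mathcal E_{p,T}$ therefore applies to every VAR($p$), whatever its rank and however it is computed from the model.

Let $\Omega_p=\operatorname{Var}(y_t\mid y_{t-1},\dots,y_{t-p})$, and define

$$\Delta_p(M)=\frac12\log\frac{\det\Omega_p}{\det\Omega_\infty}.$$

By the chain rule for Kullback–Leibler divergence, the true $p$-lag conditional densities are optimal. Hence

$$\mathcal E_{p,T}(M)=\sum_{s=p+1}^{T-1}\big(\Delta_p(M)-\Delta_s(M)\big). \tag{2}$$

Since $\mathcal E_{p,T}/T\to\Delta_p$ as $T\to\infty$, we call $\Delta_p$ the per-period error.

### 2.1 The error in a large cross-section

A cross-section measures $x_t$ with an error of order $M^{-1/2}$. In directions hit by a shock, this error is negligible next to the forecast error. In the other $d$ directions, the forecast error is itself of order $M^{-1/2}$. Older cross-sections reduce it by a fixed proportion, and proportions are what the likelihood measures.

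To make this precise, let the columns of $Q\in\mathbb R^{N\times d}$ be an orthonormal basis of the null space of $C^\top$. Put $V=S^{-1}$, and let $e_t$ be Gaussian white noise with covariance $V$. The scaled residual from the $d$ shock-free equations is, in the limit,

$$u_t=Q^\top(e_t-Ae_{t-1}).$$

Its spectral density is positive definite at every frequency. It therefore has a Wold representation

$$u_t=\eta_t-\Theta\eta_{t-1},\qquad \operatorname{Var}(\eta_t)=\Sigma\succ0, \tag{3}$$

where $\Theta$ has spectral radius below one. For $p\ge1$, define

$$\delta_p=\frac12\log\frac{\det W_p}{\det W_{p-1}},\qquad W_n=\sum_{j=0}^n(\Theta^j)^\top\Sigma^{-1}\Theta^j. \tag{4}$$

As in IS, $K$ is the steady-state Kalman gain, and $B_j^\infty=G(A-KG)^{j-1}K$ are the coefficients of the infinite-order VAR.

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *For each $p\ge1$, $\Delta_p(M)\to\delta_p$ as $M\to\infty$.*
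2. *$\delta_p=0$ if and only if $\Theta^p=0$, which requires $N\le(p+1)r$. For each $(A,C)$ and Lebesgue-almost every $S$, $\delta_p>0$ for all $p$.*
3. *$A-KG$ converges to a matrix of rank $d$, and $\liminf_M\|B_2^\infty\|>0$.*
4. *If $\Theta\ne0$, and in particular if $N>2r$, then $\lim_M\mathcal E_{1,T}(M)>0$ for every $T\ge3$.*

By part 3, the conclusions of Lemma 1 and Theorem 1 in IS fail for every model satisfying Assumption 1. By part 4, no other choice of VAR(1) restores their Theorem 2 unless $\Theta=0$.

### 2.2 How to choose $p$?

For a given model, $\delta_p$ decays geometrically. One might hope to choose $p$ from the persistence of the aggregate state. The next result shows that no guarantee of this kind is possible, because the worst case does not depend on $A$.

**Theorem 2.** *Fix any $(A,C)$ satisfying the first two conditions of Assumption 1. Then*

$$\sup_{S\succ0}\ \lim_{M\to\infty}\Delta_p(M)=\Lambda_d(p),$$

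*where $\Lambda_d(p)$ depends only on $d=N-r$ and $p$. Moreover:*

1. *If $1\le p<d$, then $\Lambda_d(p)=\infty$.*
2. *If $p\ge d$ and $n=\lfloor p/d\rfloor+1$, then*

$$\frac{d^2}{2p+1}\ \le\ \frac12\log\frac{\binom{p+d}{d}}{\binom pd}\ \le\ \Lambda_d(p)\ \le\ dn\log\sec\frac{\pi}{2n}\ \le\ \frac{(2\log2)\,d^2}{p+1}. \tag{5}$$

3. *$\Lambda_1(p)=\tfrac12\log(1+1/p)$.*

The law of motion drops out because the loadings determine how the errors in measuring different factors are correlated. Through this correlation they can place the roots of (3) anywhere in the unit disk.

The square in $d^2$ comes from interaction among these roots. If $u_t$ consisted of $d$ independent series, the error would be at most $\frac d2\log(1+1/p)$. The examples behind the lower bound instead behave like one series that has been differenced $d$ times.

IS hold the sample length fixed. The same examples give a bound in that setting.

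**Corollary 1.** *In the setting of Theorem 2, for $d\le p\le T-2$,*

$$\frac{d^2(T-p)(T-p-1)}{(2p+1)(2T-1)}\ \le\ \sup_{S\succ0}\ \lim_{M\to\infty}\mathcal E_{p,T}(M)\ \le\ \frac{(2\log2)\,d^2(T-p-1)}{p+1}.$$

If also $p\le T/2$, the worst-case error in the total log-likelihood is thus of order $d^2T/p$.

## 3 Illustration with two canonical models

### 3.1 Productivity and capital

Consider a linear law of motion of the Krusell–Smith type,

$$Z_{t+1}=\rho_zZ_t+w_{t+1},\qquad k_{t+1}=\alpha k_t+\beta Z_t, \tag{6}$$

with $\rho_z,\alpha\in(0,1)$ and $\beta\neq0$. Take $S=I_2$. Then $\Theta$ is the root in $(0,1)$ of $\Theta+\Theta^{-1}=(1+\alpha^2+\beta^2)/\alpha$, and

$$\delta_p=\frac12\log\frac{1-\Theta^{2p+2}}{1-\Theta^{2p}}.$$

The illustrative values $\alpha=0.95$ and $\beta=0.1$ give $\Theta\approx0.892$ and $\delta_1\approx0.29$, against a worst case of $0.35$. With $T=120$, equation (2) shows that the best VAR(1) loses about 34 log points in an infinite cross-section.

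### 3.2 Worst-case errors

Table 1 evaluates Theorem 2 at the dimensions that IS report, treating their approximate ranks as exact. Their benchmark one-asset model is fitted with $N=r=3$, so it has $d=0$ and is not covered.

**Table 1: Worst-case per-period error $\Lambda_d(p)$**

| Lags $p$ | 1 | 3 | 4 | 8 | 12 | 40 |
|---|---|---|---|---|---|---|
| Krusell–Smith, $d=1$: exact | 0.347 | 0.144 | 0.112 | 0.059 | 0.040 | 0.012 |
| Two-asset HANK, $d=4$: lower bound | ∞ | ∞ | 2.12 | 0.97 | 0.65 | 0.19 |
| Two-asset HANK, $d=4$: upper bound | ∞ | ∞ | 2.78 | 1.73 | 1.27 | 0.46 |

NOTE. Entries are suprema over loadings. They are not the errors of the calibrated models.

One conclusion needs no worst case. Since $7>2\times3$, the VAR(1) error has a positive limit in every model with seven factors and three shocks that satisfies Assumption 1.

## 4 Robustness and extension

### 4.1 Efficiency of indirect inference

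An inaccurate likelihood could still deliver an accurate estimator. To examine this, let $A=A(\theta)$ be continuously differentiable in a scalar $\theta$, with derivative $\dot A$ at the true value. Treat $C$, $G$ and $\sigma_v$ as known. Let $\mathcal I(M)$ be the Fisher information per period as $T\to\infty$.

For a square-integrable moment $g_t=g(y_t,\dots,y_{t-p})$, define

$$\mathcal J(g)=\frac{(\mathbb E[g_ts_t])^2}{\liminf_{T}T^{-1}\operatorname{Var}\big(\sum_{t=1}^Tg_t\big)},\qquad \mathcal I_p(M)=\sup_g\mathcal J(g).$$

Here $s_t$ is the score of the joint density of $(y_t,\dots,y_{t-p})$, and $0/0=0$. Under the usual regularity conditions, $\mathbb E[g_ts_t]$ is the derivative of the mean of $g_t$, and the estimator that matches this mean has asymptotic variance $1/\mathcal J(g)$. Thus $\mathcal I_p$ bounds the precision of regular indirect inference with any time-invariant $p$-lag auxiliary model and any weighting matrix.

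**Theorem 3.** *Fix $(A,C)$ as in Theorem 2, and suppose that*

$$Q^\top\dot A(I-A)^{-1}C\neq0. \tag{7}$$

*For every $p\ge1$ and $\kappa>0$ there is an $S\succ0$ such that, under Assumption 1,*

$$\limsup_{M\to\infty}\frac{\mathcal I_p(M)}{\mathcal I(M)}<\kappa.$$

Condition (7) says that $\theta$ changes, to first order, the column space of the cumulative impulse response $(I-A)^{-1}C$. It holds for both $\alpha$ and $\beta$ in (6).

Autoregressions have long served as auxiliary models for moving averages (Gouriéroux, Monfort and Renault 1993), and their weakness near a moving-average unit root is familiar. Here the loadings alone create such a root, however stable the economy is.

### 4.2 Approximately low-rank models

A sequence-space solution need not have finitely many factors. It takes the form

$$y_t=\sum_{j=0}^\infty\Psi_jw_{t-j}+v_t, \tag{8}$$

with $w_t\sim\mathcal N(0,I_r)$ and $v_t\sim\mathcal N(0,\sigma_v^2I_M)$ as before. An *economy* specifies impulse responses for an infinite sequence of units, of which we observe the first $M$.

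**Assumption 2.** For a fixed $\rho\in(0,1)$, every entry of $\Psi_j$ is at most $\rho^j$ in absolute value.

**Theorem 4.** *Fix $p\ge1$, $r$, $\rho$ and $\sigma_v$. As $M\to\infty$, the supremum of $\Delta_p(M)$ over economies satisfying Assumption 2 is*

$$(1+o(1))\,\frac{r\log^2M}{8(p+1)\log(1/\rho)}. \tag{9}$$

*For any $\gamma\in(0,1)$, there is an economy, depending on $p$ but not on $M$, that attains (9) and has two further properties:*

1. *For every $M$, the $r$ factors $w_t$ account for at least a share $1-\gamma^2$ of the noise-free variance.*
2. *One noise-free cross-section of the whole population reveals all current and past shocks.*

This economy is as close to rank $r$ as we wish, and its noise-free population follows an exact first-order autoregression. Its VAR($p$) error diverges nonetheless. A larger sample makes more weak factors detectable, and the last $p$ cross-sections forecast them poorly.

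## 5 Conclusion

When a factor model has fewer shocks than factors, a large cross-section does not generally replace the past. Under Assumption 1, the worst-case cost of keeping $p$ lags is governed by $d=N-r$ alone. It is unbounded for $p<d$ and of order $d^2/p$ thereafter. For a given model, formula (4) gives the limiting cost from a $d$-dimensional calculation.

We leave two questions unsettled. First, we have not found the exact value of $\Lambda_d(p)$ for $p\ge d\ge2$. We conjecture that the binomial lower bound in (5) is exact, in analogy with the scalar conjecture in Erdélyi (2017). Second, the extremal examples are not derived from a household problem. Those in Theorems 2 and 3 use ill-conditioned loadings, and the one in Theorem 4 is stylized. How close calibrated HANK models come to these bounds is a quantitative question.

## Appendix A. Proofs

Write $\zeta=e^{-i\omega}$ and $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^\pi h\,d\omega$. Spectral densities are normalized so that $\langle f\rangle$ is the variance. The spectral density of $u_t$ is

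$$f_u=Q^\top(I-A\zeta)V(I-A\zeta)^*Q. \tag{A.1}$$

We use two facts repeatedly.

**(F1)** If spectral densities converge uniformly to a continuous, positive definite limit, the forecast-error covariances converge for any number of lags, finite or infinite. Indeed, bounds $(1-c)f\preceq\tilde f\preceq(1+c)f$ pass to the error covariance of every linear forecast, and hence to the optimal one.

**(F2)** $Q^\top AC\ne0$. Otherwise the range of $C$ would be a proper $A$-invariant subspace, contradicting controllability.

### A.1 Proof of Theorem 1

We first collapse the observations, as in Jungbacker and Koopman (2015). Put $\varepsilon=M^{-1/2}$ and $G^+=(G^\top G)^{-1}G^\top$. Then

$$z_t:=G^+y_t=x_t+\varepsilon e_t,\qquad \operatorname{Var}(e_t)=V_M:=M\sigma_v^2(G^\top G)^{-1}\to V.$$

The remainder $y_t-Gz_t$ is white noise independent of the process $z$. Hence $\Delta_p$ can be computed from the forecast-error covariances $\Omega_p^z$ of $z_t$.

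Let $C^+=(C^\top C)^{-1}C^\top$, and define

$$L=\begin{pmatrix}C^+\\ \varepsilon^{-1}Q^\top\end{pmatrix},\qquad
\xi_t=L(z_t-Az_{t-1})=\begin{pmatrix}w_t+\varepsilon C^+(e_t-Ae_{t-1})\\ Q^\top(e_t-Ae_{t-1})\end{pmatrix}.$$

Note that $L^{-1}=(C,\ \varepsilon Q)$. The spectral density $f_\xi$ converges uniformly to $f=\operatorname{diag}(I_r,f_u)\succ0$.

**Part 1.** Since $A$ is stable, $z$ and $\xi$ generate the same infinite past. By (F1),

$$L\Omega^z_\infty L^\top\to\operatorname{diag}(I_r,\Sigma). \tag{A.2}$$

Conditioning on $z_{t-1},\dots,z_{t-p}$ is the same as conditioning on $\xi_{t-1},\dots,\xi_{t-p+1},z_{t-p}$. The covariance of these variables together with $\xi_t$ converges to that of three independent blocks: $(w_s)_{t-p<s\le t}$, $(u_s)_{t-p<s\le t}$ and $x_{t-p}$. Each block has a nonsingular covariance, the last by controllability. Conditional covariances therefore converge:

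$$L\Omega_p^zL^\top\to\operatorname{diag}\big(I_r,\ \operatorname{Var}(u_t\mid u_{t-1},\dots,u_{t-p+1})\big). \tag{A.3}$$

The rest is the classical determinant calculation for a moving average. For $t=1,\dots,n$, the map

$$u_t\mapsto\sum_{j=0}^{t-1}\Theta^ju_{t-j}=\eta_t-\Theta^t\eta_0$$

is unit triangular. Applying $\det(I+XY)=\det(I+YX)$ to the covariance of the right side gives

$$\det\operatorname{Var}(u_1,\dots,u_n)=(\det\Sigma)^{n+1}\det W_n.$$

The conditional variance in (A.3) thus has determinant $\det\Sigma\cdot\det W_p/\det W_{p-1}$. Comparing with (A.2) proves part 1.

**Part 2.** We have $W_p-W_{p-1}=(\Theta^p)^\top\Sigma^{-1}\Theta^p\succeq0$. So $\delta_p=0$ exactly when $\Theta^p=0$.

Equating first autocovariances in (3) gives $\Theta\Sigma=Q^\top AVQ$. Since $AV$ is invertible, Sylvester's rank inequality yields $\operatorname{rank}\Theta\ge2d-N=d-r$. The null space of $\Theta^p$ therefore has dimension at most $pr$. Hence $\Theta^p=0$ requires $d\le pr$, that is, $N\le(p+1)r$.

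The function $\det(Q^\top AVQ)$ is a polynomial in the symmetric matrix $V$. It is nonzero at $V=UU^\top$ for generic $U\in\mathbb R^{N\times d}$, because $Q^\top AU$ and $U^\top Q$ are then invertible. So $\Theta$ is invertible for almost every $V$, and hence for almost every $S$.

**Part 3.** Let $\Sigma_\infty$ be the covariance of $x_t$ given past observations. Then $\Omega_\infty^z=\Sigma_\infty+\varepsilon^2V_M$ and $KG=A\Sigma_\infty(\Omega^z_\infty)^{-1}$. By (A.2),

$$A-KG=AV_M(\varepsilon L)^\top(L\Omega_\infty^zL^\top)^{-1}(\varepsilon L)\to AVQ\Sigma^{-1}Q^\top,$$

which has rank $d$. Because $Q^\top C=0$, this also gives $KGC\to AC$. Therefore

$$G^+B_2^\infty GC=(A-KG)KGC\to AVQ\Sigma^{-1}Q^\top AC.$$

The limit is nonzero by (F2). Since $\|G^+\|\,\|G\|$ is bounded, $\liminf_M\|B_2^\infty\|>0$.

**Part 4.** By (2), $\mathcal E_{1,T}$ converges to a limit of at least $\delta_1-\delta_2$. By (A.3), this difference is the mutual information between $u_t$ and $u_{t-1}$. It is positive because their covariance $-\Theta\Sigma$ is nonzero. ∎

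### A.2 Proof of Theorem 2

Write $\delta_p(\Theta,\Sigma)$ for the expression in (4). Define $\Lambda_d(p)$ as its supremum over all real $d\times d$ matrices with $\Sigma\succ0$ and $\Theta$ of spectral radius below one. The expression is continuous, so we may restrict $\Theta$ to have distinct nonzero eigenvalues whenever convenient. We prove three claims.

**Claim 1.** *For any such pair $(\Theta_0,\Sigma_0)$, there is a sequence of matrices $S\succ0$ along which $\delta_p\to\delta_p(\Theta_0,\Sigma_0)$ for every $p$.*

The pair $(Q^\top AQ,\ Q^\top AC)$ is controllable. Otherwise, by the Hautus criterion, some $v\ne0$ and $\lambda$ satisfy $v^*Q^\top AQ=\lambda v^*$ and $v^*Q^\top AC=0$. Checking on the columns of $Q$ and $C$ shows that $v^*Q^\top A=\lambda v^*Q^\top$. Since also $v^*Q^\top C=0$, this contradicts controllability of $(A,C)$.

The pole placement theorem (Wonham 1967) states that, for a real controllable pair $(A_0,C_0)$, a real $F$ can be chosen to give $A_0+C_0F$ any real monic characteristic polynomial of the right degree. Take $\Theta_0$ with distinct eigenvalues. Then there are real matrices $F$ and $P$, with $P$ invertible, such that

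$$Q^\top AQ+Q^\top ACF=P\Theta_0P^{-1}.$$

Put $E=(Q+CF)P$ and $V_0=E\Sigma_0E^\top$. We have $Q^\top(I-A\zeta)E=P(I-\Theta_0\zeta)$. At $V=V_0$, formula (A.1) becomes

$$f_u=P(I-\Theta_0\zeta)\Sigma_0(I-\Theta_0\zeta)^*P^\top\succ0.$$

Now take $S=(V_0+\tau I)^{-1}$ and let $\tau\downarrow0$. The number $\delta_p$ is half the log ratio of two forecast-error determinants of $u$, and $P$ does not affect this ratio. The claim follows from (F1).

Together with Theorem 1, Claim 1 shows that the supremum over $S$ equals $\Lambda_d(p)$.

**Claim 2.** *The lower bounds hold.*

Identify $\mathbb R^d$ with the polynomials of degree below $d$, in the monomial basis. Let $J$ represent the shift $\phi(t)\mapsto\phi(t+1)$, and let $c^\top$ represent evaluation at zero. All eigenvalues of $J$ equal one. Take

$$\Theta=\vartheta J,\qquad \Sigma^{-1}=cc^\top+(1-\vartheta)I,\qquad\vartheta\uparrow1.$$

Then $W_n$ converges to the Gram matrix $\overline W_n$ of $1,t,\dots,t^{d-1}$ on the points $\{0,\dots,n\}$.

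If $d\ge2$, then $\overline W_{d-2}$ is singular and $\overline W_{d-1}$ is not. Hence $\delta_{d-1}\to\infty$. Additional lags cannot worsen a forecast, so $\delta_p$ is nonincreasing in $p$. This proves part 1 of the theorem.

For $k<m$, the monic orthogonal polynomial of degree $k$ on $\{0,\dots,m-1\}$ has squared norm

$$\frac{(k!)^4}{(2k)!\,(2k+1)!}\prod_{j=-k}^k(m+j)$$

(Szegő 1975, Section 2.8). The Gram determinant is the product of these squared norms over $k<d$. For $p\ge d$, comparing $m=p+1$ with $m=p$ gives

$$\delta_p\to D(p):=\frac12\sum_{k=0}^{d-1}\log\frac{p+1+k}{p-k}=\sum_{k=0}^{d-1}\operatorname{artanh}\frac{2k+1}{2p+1}. \tag{A.4}$$

The first expression equals the binomial bound in (5). The second is at least $d^2/(2p+1)$.

**Claim 3.** *The upper bounds hold.*

We use the following result of Lachance, Saff and Varga (1979). For each $n\ge2$ there is a polynomial $h$ of degree at most $n-1$ such that

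$$h(1)=0,\qquad h(0)=\cos^n\frac{\pi}{2n},\qquad |h(z)|\le1\ \text{ for }|z|\le1.$$

Take $n=\lfloor p/d\rfloor+1$. Let $\Theta$ have nonzero eigenvalues $\lambda_1,\dots,\lambda_d$ and a basis of eigenvectors $b_1,\dots,b_d$. We build a matrix filter that annihilates each mode while acting in only one direction at a time, in the manner of a Blaschke–Potapov product.

Start from $a^{(0)}(z)=I_d$. For $j=1,\dots,d$, let $\Pi_j$ be a rank-one orthogonal projector on $\mathbb C^d$ whose range contains $a^{(j-1)}(1/\lambda_j)\Sigma^{-1/2}b_j$. Set

$$a^{(j)}(z)=\big(I-\Pi_j+h(\lambda_jz)\Pi_j\big)\,a^{(j-1)}(z).$$

The final polynomial has degree at most $d(n-1)\le p$. Write it as $a(z)=\sum_{k=0}^pa_kz^k$. It has three properties.

- Each factor has determinant $h(0)$ at zero. Hence $\det a_0=h(0)^d$.
- Each factor is a contraction on $|z|=1$. Parseval's identity gives $\sum_ka_ka_k^*\preceq I$.
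- The $j$th factor ensures that $a(1/\lambda_j)\Sigma^{-1/2}b_j=0$. Multiplying by $\lambda_j^p$ and using all $j$ gives $\sum_ka_k\Sigma^{-1/2}\Theta^{p-k}=0$.

Put $X=\Sigma^{-1/2}\Theta^p$, and let $O$ stack the matrices $\Sigma^{-1/2}\Theta^{p-k}$ for $k=1,\dots,p$. Then

$$W_{p-1}=O^\top O,\qquad W_p=W_{p-1}+X^\top X,\qquad a_0X=-(a_1,\dots,a_p)\,O.$$

Because $OW_{p-1}^{-1}O^\top$ is an orthogonal projector,

$$a_0\big(I+XW_{p-1}^{-1}X^\top\big)a_0^*\ \preceq\ \sum_{k=0}^pa_ka_k^*\ \preceq\ I.$$

The matrix in parentheses has determinant $\det W_p/\det W_{p-1}$. Taking determinants,

$$\delta_p\le-d\log h(0)=dn\log\sec\frac{\pi}{2n}.$$

The function $x^{-2}\log\sec x$ increases on $(0,\pi/2)$, since its power series has nonnegative coefficients. So $n^2\log\sec(\pi/2n)$ is at most its value $2\log2$ at $n=2$. Together with $n\ge(p+1)/d$, this gives the last inequality in (5).

Finally, if $d=1$, then $e^{2\delta_p}=1+\Theta^{2p}/\sum_{j<p}\Theta^{2j}\le1+1/p$. This matches (A.4) and proves part 3. ∎

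### A.3 Proof of Corollary 1

By (2), $\lim_M\mathcal E_{p,T}=\sum_{s=p+1}^{T-1}(\delta_p-\delta_s)$. This is at most $(T-p-1)\Lambda_d(p)$, which gives the upper bound.

By Claims 1 and 2 of Section A.2, one choice of $S$ brings $\delta_s$ arbitrarily close to $D(s)$ for all $p\le s<T$. Since $\operatorname{artanh}'\ge1$,

$$D(p)-D(s)\ge d^2\Big(\frac1{2p+1}-\frac1{2s+1}\Big)\ge\frac{2d^2(s-p)}{(2p+1)(2T-1)}.$$

Summing over $s$ gives the lower bound. ∎

### A.4 Proof of Theorem 3

Keep the notation of Section A.1. The filter that defines $\xi_t$ is held at the true $A$ as $\theta$ varies. The transfer function from $w$ to $\xi$ is

$$L(I-A\zeta)(I-A(\theta)\zeta)^{-1}C.$$

At the true value it equals $(I_r,0)^\top$, and its derivative is $\zeta L\dot A(I-A\zeta)^{-1}C$. The noise part of $f_\xi$ does not depend on $\theta$. Hence, uniformly in $\omega$,

$$\varepsilon\dot f_\xi\to\varphi:=\begin{pmatrix}0&b^*\\ b&0\end{pmatrix},\qquad b(\omega)=\zeta Q^\top\dot A(I-A\zeta)^{-1}C.$$

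Whittle's formula for the Gaussian information rate is $\mathcal I=\frac12\langle\operatorname{tr}[(f_\xi^{-1}\dot f_\xi)^2]\rangle$. It gives

$$\mathcal I(M)/M\to J(V):=\langle\operatorname{tr}(b^*f_u^{-1}b)\rangle>0. \tag{A.5}$$

**Claim 1.** *In the definition of $\mathcal I_p$, it suffices to consider quadratic forms in $z_t,\dots,z_{t-p}$.*

Condition $g_t$ on the process $z$, and then project onto the second-order terms of its Hermite expansion. The result is a centered quadratic form in $z_t,\dots,z_{t-p}$. Both operations are orthogonal projections that commute with time shifts, so they cannot increase $\operatorname{Var}(\sum_tg_t)$. They preserve $\mathbb E[g_ts_t]$, because $s_t$ is itself such a quadratic form. This proves the claim.

A quadratic form has mean $\langle\operatorname{tr}(Hf_z)\rangle$ and long-run variance $2\langle\operatorname{tr}[(Hf_z)^2]\rangle$, where $H$ is a Hermitian trigonometric polynomial of degree at most $p$ with real matrix coefficients. Put $\Phi=L(I-A\zeta)$ and $\tilde H=(\Phi^{-1})^*H\Phi^{-1}$. Since $f_\xi=\Phi f_z\Phi^*$,

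$$\frac{\mathcal J(g)}M=\frac{\langle\operatorname{tr}(\tilde H\,\varepsilon\dot f_\xi)\rangle^2}{2\langle\operatorname{tr}[(\tilde Hf_\xi)^2]\rangle}. \tag{A.6}$$

**Claim 2.** *There is a function $J_p$ with $\limsup_M\mathcal I_p(M)/M\le J_p(V)$ for all $V\succ0$. It is finite and continuous on the set of $V\succeq0$ for which (A.1) is nonsingular at almost every frequency.*

Expand $L^\top\tilde HL=\sum_jX_j\zeta^j$. Multiplying on the right by $I-A\zeta$ gives $(I-A^\top\zeta^{-1})^{-1}H$, which contains no power of $\zeta$ above $p$. So $X_j=X_{j-1}A$ for $j>p$. It follows that

$$\tilde H=H_0+U+U^*,\qquad U=\zeta^pY(I-A\zeta)^{-1}(C,\ \varepsilon Q).$$

Here $Y$ is a real $N\times N$ matrix, and $H_0$ is a Hermitian trigonometric polynomial of degree at most $p-1$ with real matrix coefficients. The pair $(H_0,Y)$ lies in a fixed finite-dimensional space.

Let $\tilde H^0$ denote the same expression with $\varepsilon=0$. If $\tilde H^0=0$, then $H_0=0$ and $YA^jC=0$ for all $j\ge0$. Controllability then gives $Y=0$. Thus $2\langle\operatorname{tr}[(\tilde H^0f)^2]\rangle$ is a positive definite quadratic form in $(H_0,Y)$ whenever $f\succ0$ almost everywhere. Call its matrix $\Gamma(V)$, and let the vector $m$ represent the linear form $\langle\operatorname{tr}(\tilde H^0\varphi)\rangle$.

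The linear and quadratic forms in (A.6) converge to these two as $M\to\infty$. The supremum of (A.6) over $(H_0,Y)$ therefore converges to

$$J_p(V)=m^\top\Gamma(V)^{-1}m.$$

Since $\Gamma(V)$ is continuous in $V$, the claim follows.

**Claim 3.** *There is a family of matrices $V\succ0$ along which $J_p(V)$ stays bounded and $J(V)\to\infty$.*

By (F2) and (7), we can choose $v\in\mathbb R^d$ with $v^\top Q^\top AC\ne0$ and $v^\top b(0)\neq0$. Put $\nu=(I-A)^\top Qv$, and let $V_0$ be the orthogonal projector onto $\nu^\perp$. Take $V=V_0+\tau I$ with $\tau\downarrow0$.

Since $C^\top\nu=-C^\top A^\top Qv\ne0$, the vector $\nu$ is not in the range of $Q$. So $Q^\top(I-Az)V_0$ has rank $d$ at $z=0$, and hence at all but finitely many $z$. Claim 2 applies at $V_0$, and $J_p(V)$ stays bounded.

By the Cauchy–Schwarz inequality,

$$\operatorname{tr}(b^*f_u^{-1}b)\ge\frac{\|v^\top b\|^2}{v^\top f_uv}.$$

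As $\tau\downarrow0$, the denominator decreases to $|1-\zeta|^2\|V_0A^\top Qv\|^2=O(\omega^2)$. The numerator is bounded away from zero near $\omega=0$. Monotone convergence gives $J(V)\to\infty$.

By (A.5) and Claims 2 and 3, the theorem holds with $S=(V_0+\tau I)^{-1}$ for small $\tau$. ∎

### A.5 Proof of Theorem 4

Put $\lambda=\log(1/\rho)$ and

$$I_n=\frac12\log\det\big(\sigma_v^{-2}\operatorname{Var}(y_1,\dots,y_n)\big)=\frac12\sum_{s=0}^{n-1}\log\det(\sigma_v^{-2}\Omega_s).$$

The covariance of $(y_1,\dots,y_n)$ is $\sigma_v^2I+\sum_ccc^\top$, with one response vector $c$ for each shock and date. Hadamard's inequality gives

$$I_n\le\frac12\sum_c\log\big(1+\|c\|^2/\sigma_v^2\big), \tag{A.7}$$

with equality if the vectors are orthogonal.

**Upper bound.** We use the averaging argument of Sharan et al. (2018). Since $\Omega_s\succeq\Omega_p\succeq\Omega_\infty\succeq\sigma_v^2I$ for $s\le p$, we have $(p+1)\Delta_p\le I_{p+1}$.

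Take $n=p+1$ in (A.7). Each of the $r(p+1)$ shocks dated inside the window has $\|c\|^2\le M(p+1)$. For $j\ge1$, each of the $r$ shocks dated $1-j$ has $\|c\|^2\le M(p+1)\rho^{2j}$. Uniformly over economies,

$$I_{p+1}\le\frac r2\sum_{j\ge1}(\log M-2\lambda j)_++O(\log M)=\frac{r\log^2M}{8\lambda}+O(\log M).$$

**Lower bound.** First let $r=1$. For $j\ge0$, let $m_j$ be the power of two in $[2(j+1)^2,4(j+1)^2)$. Since $\sum_j1/m_j\le\pi^2/12<1$, Kraft's inequality provides disjoint residue classes of the integers with moduli $m_j$. We take the class for $j=0$ to be the odd integers.

Group $j$ consists of the units in class $j$, and all unassigned units join group 0. Among the first $M$ units, group $j$ has $n_j\ge\lfloor M/(4(j+1)^2)\rfloor$ members, and $n_0\ge M/2$. A unit in group $j$ has

$$y_{it}=c_jw_{t-j}+v_{it},\qquad
c_j=\begin{cases}1&j=0,\\ \gamma\rho^j&j>0\text{ and }p+1\text{ divides }j,\\ \gamma\rho^{j^2}&\text{otherwise.}\end{cases}$$

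Assumption 2 holds. Property 1 follows from $n_0\ge M/2$ and $c_j\le\gamma$ for $j\ge1$. Property 2 holds because every group is nonempty in the population and every $c_j$ is nonzero.

Put $s_j=n_jc_j^2/\sigma_v^2$, with $s_j=0$ for $j<0$. For given $M$, only finitely many $s_j$ are nonzero. Each observation loads on one shock, so (A.7) is an equality:

$$I_n=\frac12\sum_{j\ge0}\log(1+s_j+\dots+s_{j-n+1}).$$

Since $\Delta_p=I_{p+1}-I_p-\lim_nI_n/n$, we obtain

$$\Delta_p=\frac12\sum_{j\ge0}\log\Big(1+\frac{s_j}{1+s_{j-1}+\dots+s_{j-p}}\Big)-\frac12\log\Big(1+\sum_js_j\Big).$$

The last term is $O(\log M)$. In the first sum, keep only the multiples $j$ of $p+1$ with

$$p+\sqrt{\frac{\log M}{2\lambda}}\ \le\ j\ \le\ \frac{\log M}{2\lambda}.$$

For these $j$, none of $j-1,\dots,j-p$ is a multiple of $p+1$. So each of $s_{j-1},\dots,s_{j-p}$ is at most $M\rho^{2(j-p)^2}/\sigma_v^2\le1/\sigma_v^2$. Also $\log s_j\ge\log M-2\lambda j-O(\log\log M)$. Hence

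$$\Delta_p\ge\frac12\sum_{k\ge1}\big(\log M-2\lambda(p+1)k\big)_+-O(\log^{3/2}M)=\frac{\log^2M}{8(p+1)\lambda}-O(\log^{3/2}M).$$

For general $r$, assign units cyclically to $r$ subpopulations, and apply the construction to each with its own shock. The subpopulations are independent, so their errors add. Each has $M/r+O(1)$ observed units, which gives (9). ∎

## References

Barigozzi, M., D. Fresoli and E. Ruiz (2026): "Mean Square Errors of Factors Extracted Using Principal Components, Linear Projections, and Kalman Filter," arXiv:2601.04087.

Deistler, M., B. D. O. Anderson, A. Filler, C. Zinner and W. Chen (2010): "Generalized Linear Dynamic Factor Models: An Approach via Singular Autoregressions," *European Journal of Control*, 16, 211–224.

Erdélyi, T. (2017): "Inequalities for Exponential Sums," *Sbornik: Mathematics*, 208; arXiv:1602.02315.

Forni, M., M. Hallin, M. Lippi and P. Zaffaroni (2015): "Dynamic Factor Models with Infinite-Dimensional Factor Spaces: One-Sided Representations," *Journal of Econometrics*, 185, 359–371.

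Gouriéroux, C., A. Monfort and E. Renault (1993): "Indirect Inference," *Journal of Applied Econometrics*, 8, S85–S118.

Iao, M. C. and Y. J. Selvakumar (2024): "Estimating HANK with Micro Data," arXiv:2402.11379.

Jungbacker, B. and S. J. Koopman (2015): "Likelihood-Based Dynamic Factor Analysis for Measurement and Forecasting," *Econometrics Journal*, 18, C1–C21.

Kwakernaak, H. and R. Sivan (1972): *Linear Optimal Control Systems*, Wiley.

Lachance, M., E. B. Saff and R. S. Varga (1979): "Inequalities for Polynomials with a Prescribed Zero," *Mathematische Zeitschrift*, 168, 105–116.

Park, S. and S. Tu (2026): "Short-Context Prediction in Continuous-State Dynamical Systems," arXiv:2612.21956.

Sargent, T. J. and Y. J. Selvakumar (2023): working paper, as cited in Iao and Selvakumar (2024).

Sharan, V., S. Kakade, P. Liang and G. Valiant (2018): "Prediction with a Short Memory," *Proceedings of the 50th ACM Symposium on Theory of Computing*.

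Szegő, G. (1975): *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

Wonham, W. M. (1967): "On Pole Assignment in Multi-Input Controllable Linear Systems," *IEEE Transactions on Automatic Control*, 12, 660–665.
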